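# Riemannian cubics on the Wasserstein space and the Gevrey class of order three

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Wasserstein space over a flat torus of any dimension, we study the Euler–Lagrange equation of cubic splines. Its initial value problem is locally well posed in the Gevrey class $G^s$ if and only if $s\le 3$, and it has no solution for some $C^\infty$ data. Wherever the curvature term does not vanish, solutions have infinite Morse index on arbitrarily short time intervals. Hermite interpolation is then ill posed, although it can be solved to every order in the time step.

## 1. Introduction

We determine in which regularity Riemannian cubics, the critical points of the squared covariant acceleration, exist on the Wasserstein space. The curvature term in their equation loses one derivative, so that a perturbation of frequency $k$ can grow like $\exp(c|k|^{1/3}t)$. We prove that this rate governs the nonlinear problem exactly. Cubics exist for all data in the Gevrey class $G^3$, and the corresponding statement fails in every larger Gevrey class, in $C^\infty$ and in Sobolev spaces. The same term prevents cubics from minimizing the acceleration, even for short times, and from interpolating data in a stable way.

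Riemannian cubics were introduced in [16]. In finite dimensions they solve a fourth-order differential equation, so they can be computed by shooting, and short arcs depend smoothly on their Hermite data. Variational and shooting splines have since been applied to time sequences of shapes and images [20, 18]. For strong right-invariant metrics on diffeomorphism groups, an existence result is given in [21]. For the $H^2$ metric on the interval, relaxed minimizers of small energy are classical [19].

Benamou, Gallouët and Vialard [3, Sections 2 and 3] asked whether this theory carries over to the Wasserstein space with Otto's metric [17]. They wrote the intrinsic problem formally, as did Chen, Conforti and Georgiou [4], and both papers then turned to a relaxation on the path space. The intrinsic energy has since been discretized in time [12] and used as a prior for trajectory inference [2]. Its solutions have been described on the real line, where the space is flat [5], and within Gaussian families [12]. For geodesics on the torus there is no difficulty of the kind found here. The initial value problem is solved by characteristics, and smooth positive densities are joined by a smooth geodesic [6].

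Section 2 derives the equation and its principal part. Section 3 treats the initial value problem: existence in $G^3$ (Theorem 3), generic non-existence beyond it (Theorem 4), and a family of smooth data for which $G^3$ regularity is necessary and sufficient (Theorem 5). Section 4 treats minimality (Theorem 8) and Hermite interpolation (Theorem 9 and Proposition 10). Two proofs are deferred to the appendices.

We know of no earlier well-posedness or ill-posedness result for this equation. The connection and the curvature are due to Lott [14], see also Gigli [9]. The curvature is nonzero even over the circle [10], so our results include dimension one. The energy method with a decreasing Gevrey radius comes from [8, 13]. The functional of Section 3.2 is in the spirit of Carleman estimates and logarithmic convexity [1]. Theorem 5 is modelled on Hadamard's example [11], whose nonlinear versions are discussed in [15]. Theorem 9 adapts Weierstrass's fields of extremals. A related degeneracy of the two-point problem is known for three-dimensional ideal fluids [7].

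## 2. The equation of cubics on the Wasserstein space

### 2.1. Context

Let $M=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$, with its normalized Lebesgue measure. Tangent vectors at a probability density $\rho=e^r$ are gradient fields. We write
$$\langle F,G\rangle=\int_M F\cdot G\,\rho,\qquad \|F\|^2=\langle F,F\rangle,\qquad \operatorname{div}_\rho F=\rho^{-1}\operatorname{div}(\rho F).$$
Let $P$ be the orthogonal projection onto gradients. The range of $P^\perp=I-P$ is the kernel of $\operatorname{div}_\rho$. For a vector field $F$ and a gradient $g$, set
$$\mathcal N(F,g)=P^\perp(F\cdot\nabla g)=-P^\perp\big((DF)^Tg\big).\tag{2.1}$$
The two expressions agree because $Dg$ is symmetric and $P^\perp\nabla(F\cdot g)=0$. Thus $\mathcal N$ is antisymmetric on gradients, and it is bounded on $L^2$ in either argument when the other is Lipschitz. These operators do not depend on the normalization of $\rho$.

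The velocity of a smooth curve of positive densities is the gradient field $v$ with $\partial_t\rho+\operatorname{div}(\rho v)=0$. Put $D_t=\partial_t+v\cdot\nabla$ and $\mathcal LF=D_tF+F\cdot\nabla v$. Direct computation gives
$$\frac{d}{dt}\int f\rho=\int (D_tf)\rho,\qquad \mathcal L\nabla f=\nabla D_tf,\qquad D_t\operatorname{div}_\rho F=\operatorname{div}_\rho(D_tF-F\cdot\nabla v).\tag{2.2}$$
The covariant derivative along the curve is $PD_t$. The acceleration $a=D_tv$ is already a gradient. We set
$$j=PD_ta,\qquad N=P^\perp D_ta=\mathcal N(v,a),\qquad K=-\mathcal N(j+3N,v).$$
The spline energy is $E_T(\rho)=\frac12\int_0^T\|a\|^2\,dt$.

Variations of the curve have the form $\rho(1+\varepsilon\theta)$ with $\theta=-\operatorname{div}_\rho\xi$. The first variation $u$ of $v$ solves $D_t\theta+\operatorname{div}_\rho u=0$. By (2.2), the first variations of $v$ and $a$ are therefore
$$u=P(D_t\xi-\xi\cdot\nabla v)\qquad\text{and}\qquad\mathcal Lu.\tag{2.3}$$

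### 2.2. The Euler–Lagrange equation

**Proposition 1.** *A smooth curve is critical for $E_T$, under variations compactly supported in time, if and only if $U=(r,v,a,j)$ solves*
$$D_tr=-\operatorname{div}v,\qquad D_tv=a,\qquad D_ta=j+N,\qquad D_tj=3N\cdot\nabla v+K.\tag{2.4}$$
*Every solution of (2.4) satisfies*
$$D_tN=N\cdot\nabla v+K,\qquad D_t^3v=4N\cdot\nabla v+2K,\tag{2.5}$$
*and there is a function $\psi$ such that*
$$\nabla\psi=N-j+a\cdot\nabla v,\qquad D_t\psi=\tfrac12|a|^2.\tag{2.6}$$

*Proof.* The first three equations of (2.4) hold for every curve. Since $P^\perp D_tj=\mathcal N(v,j)$, the fourth is equivalent to $P(3N\cdot\nabla v-D_tj)=0$.

The field $p=N-j+a\cdot\nabla v$ is a gradient, by antisymmetry of $\mathcal N$. Using (2.3) and integrating by parts twice in time, the first variation of $E_T$ is
$$\int\Big(\langle a,\mathcal Lu\rangle+\tfrac12\langle\nabla|a|^2,\xi\rangle\Big)dt=\int\Big(\langle p,u\rangle+\tfrac12\langle\nabla|a|^2,\xi\rangle\Big)dt=\int\big\langle\tfrac12\nabla|a|^2-\mathcal Lp,\xi\big\rangle\,dt.$$
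From $D_tDv=Da-(Dv)^2$ we get $\mathcal L(a\cdot\nabla v)=\frac12\nabla|a|^2+(j+N)\cdot\nabla v$. Hence
$$\mathcal Lp-\tfrac12\nabla|a|^2=D_t(N-j)+2N\cdot\nabla v=P(3N\cdot\nabla v-D_tj).$$
The last equality holds because the left side is a gradient and $P(D_tN-N\cdot\nabla v)=0$, both by (2.2). This proves the equivalence.

For a solution, the vanishing of the middle expression gives (2.5). The vanishing of the left side gives (2.6), after a function of time is added to a potential of $p$. ∎

**Remark 1.** By [14, Theorem 5.4], the curvature tensor satisfies $R(a,v)v=-3P(N\cdot\nabla v)$ and $\langle R(a,v)v,a\rangle=3\|N\|^2$. So (2.4) is the usual equation of Riemannian cubics, and its curvature term vanishes exactly when $N=0$.

**Definition 1 (Cubic).** Let $m_0=2d+6$. A *cubic* on $[0,T]$ is a solution $U\in L^\infty([0,T];H^{m_0})$ of (2.4) in which $v,a,j$ are gradients. It is *flat* if $N\equiv0$.

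By Lemma 11 in Appendix A, $N$ and $K$ are then bounded in $H^{m_0}$, and $U$ is Lipschitz in time with values in $H^{m_0-1}$. This regularity is enough for (2.5), (2.6) and the computations below.

### 2.3. The difference of two cubics

Given two cubics $U$ and $\tilde U$, we write $\delta f=\tilde f-f$ and $u=\delta v$. The operators $D_t$, $P$, $\mathcal N$ and the norm are those of $U$.

**Lemma 2.** *With constants depending only on the $H^{m_0}$ bounds,*
$$\|\delta U\|\simeq\|\delta r\|+\|u\|+\|D_tu\|+\|D_t^2u\|,$$
$$\|D_t^3u-4N\cdot\nabla u\|\le C\|\delta U\|,\qquad\|D_t\delta r\|\le C\|u\|_{H^1}.$$

*Proof.* Let $H=\mathcal N(F,g)$, and let $\tilde H$ be built in the same way from $\tilde\rho,\tilde F,\tilde g$. Then $P^\perp\tilde H=\mathcal N(\tilde F,\tilde g)$ and $P(e^{\delta r}\tilde H)=0$, so
$$\delta H=\mathcal N(\delta F,\tilde g)+\mathcal N(F,\delta g)-P\big((e^{\delta r}-1)\tilde H\big).\tag{2.7}$$
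With (2.1), this gives $\|\delta N\|\le C\|(\delta r,u,\delta a)\|$ and $\|\delta K\|\le C\|\delta U\|$.

Next, $D_t\delta f=\delta(D_tf)-u\cdot\nabla\tilde f$. Taking $f=r$ bounds $D_t\delta r$. Taking $f=v$, $a$ and $j+N$ gives, pointwise,
$$\begin{aligned}D_tu&=\delta a+O(|u|),\\ D_t^2u&=\delta j+\delta N+O(|u|+|D_tu|),\\ D_t^3u&=4N\cdot\nabla u+4\delta N\cdot\nabla\tilde v+2\delta K+O(|u|+|D_tu|+|D_t^2u|).\end{aligned}\tag{2.8}$$
The remaining claims follow. ∎

The principal part is thus $D_t^3u=4N\cdot\nabla u$, an Airy equation with time and space exchanged. With frozen coefficients, the mode $e^{zt+ik\cdot x}$ satisfies $z^3=4iN\cdot k$, and one root has real part of order $|N\cdot k|^{1/3}$.

## 3. The initial value problem

### 3.1. The Gevrey threshold

For $s\ge1$ and $\sigma>0$, let $G^s_\sigma$ be the Hilbert space with squared norm $\sum_ke^{2\sigma\langle k\rangle^{1/s}}|\hat f_k|^2$, where $\langle k\rangle=(1+|k|^2)^{1/2}$. The Gevrey class is $G^s=\bigcup_{\sigma>0}G^s_\sigma$. In the data $U_0=(r_0,v_0,a_0,j_0)$, the last three components are always gradients.

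**Theorem 3 (Well-posedness).** *Let $1\le s\le3$ and $\sigma,R>0$. There is $T>0$ such that each $U_0$ in the ball of radius $R$ of $G^s_\sigma$ is the initial value of a smooth cubic on $[0,T]$, uniformly bounded in $G^s_{\sigma/4}$. This cubic is unique among those bounded in some $G^3_{\sigma'}$. The map $U_0\mapsto U$ is Hölder continuous from the ball to $C([0,T];G^s_{\sigma/8})$.*

*Proof.* See Appendix A. ∎

The exponent $3$ cannot be improved, even if the solution is allowed to be less regular than the data.

**Theorem 4 (Generic non-existence).** *Consider one of the following two cases.*

*(i) $X=G^s_\sigma$ with $s>3$, and $Y_n=G^{s'}_{1/n}$ with $s\le s'<\frac43s-1$.*

*(ii) $X=H^m$, and $Y_n=H^{m'}$ with $m_0\le m'\le m$ and $m'>\frac34m+1$.*

*Fix any $r_0,j_0\in X$. For all pairs of gradient fields $(v_0,a_0)$ in $X$ outside a meagre set, there is no cubic with these data that is bounded in some $Y_n$ on some interval $[0,T]$.*

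For special data, every cubic is excluded, however smooth the data are.

**Theorem 5 (Smooth data without a solution).** *Let $\varphi\in C^\infty(\mathbb R/2\pi\mathbb Z)$ and*
$$\rho_0=1,\qquad v_0=\cos x_1\,e_1,\qquad a_0=\sin x_1\,e_1,\qquad j_0=\varphi'(x_1)\,e_1.$$
*In every dimension, a cubic with these data exists on some interval $[0,T]$ if and only if $\varphi\in G^3$.*

*Proof.* See Appendix B. No symmetry is assumed of the solution. ∎

### 3.2. A Lyapunov functional

Both negative results rest on one inequality. Let $U$ be a cubic, and let $u$ be a vector field with $u,D_tu\in L^\infty H^1$ and $D_t^2u,D_t^3u\in L^\infty L^2$. For $\lambda\ge1$ and $\gamma\in(0,1]$, set
$$Z=(Z_1,Z_2,Z_3)=(\lambda^2u,\lambda D_tu,D_t^2u),\qquad F=D_t^3u-4N\cdot\nabla u,$$
$$f=Z_1,\qquad g=Z_2-\gamma Z_1,\qquad h=Z_3-2\gamma Z_2+\gamma^2Z_1.$$
Define
$$Q=12\langle N\cdot\nabla u,D_tu\rangle-\Gamma,\qquad \Gamma=\tfrac32\|h\|^2+\gamma^2\langle h,f\rangle+4\gamma^2\|g\|^2+\tfrac32\gamma^4\|f\|^2.$$
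Note that $0\le\Gamma\le C\|Z\|^2$.

**Lemma 6.** *For each $\gamma_0\in(0,1]$ there are $c_0,C_0>0$, depending only on $\gamma_0$, with the following property. If $0<\mu\le c_0\lambda$ and $\gamma=\gamma_0-\mu t$, then for almost every $t\le\gamma_0/(2\mu)$,*
$$\dot Q\ge2\gamma\lambda Q+c_0\mu\|Z\|^2+12\langle K\cdot\nabla u,D_tu\rangle-C_0\|F\|\,\|Z\|.$$

*Proof.* The operators $B=4\lambda^{-3}N\cdot\nabla$ and $K\cdot\nabla$ are skew-symmetric, since $\operatorname{div}_\rho N=\operatorname{div}_\rho K=0$. In particular $Q=3\langle Bf,g\rangle-\Gamma$. By (2.5), $[D_t,B]=4\lambda^{-3}K\cdot\nabla$, and this commutator contributes $12\langle K\cdot\nabla u,D_tu\rangle$ to $\dot Q$.

First freeze $\gamma$. With $\partial=\lambda^{-1}D_t-\gamma$ and $w=3h+\gamma^2f$, we have
$$\partial f=g,\qquad\partial g=h,\qquad\partial h=Bf-3\gamma^2g-\gamma w+\lambda^{-1}F.$$
Apart from the commutator, $\lambda^{-1}\dot Q-2\gamma Q$ therefore equals
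$$3\langle Bf,h\rangle-\langle w,\partial h\rangle-9\gamma^2\langle g,h\rangle-3\gamma^4\langle f,g\rangle=\langle w,Bf-\partial h-3\gamma^2g\rangle=\gamma\|w\|^2-\lambda^{-1}\langle w,F\rangle.$$

The variation of $\gamma$ adds $\mu\,\partial_\gamma\Gamma$ to $\dot Q$. Since $\partial_\gamma g=-f$ and $\partial_\gamma h=-2g$,
$$\partial_\gamma\Gamma=8\gamma\big\|g-\tfrac\gamma2f\big\|^2+\tfrac{10}3\gamma^3\|f\|^2+\big\langle w,\tfrac23\gamma f-2g\big\rangle\ge c\|Z\|^2-C\|w\|^2$$
for $\gamma\in[\gamma_0/2,\gamma_0]$. If $\mu/\lambda$ is small, $\gamma\lambda\|w\|^2$ absorbs $C\mu\|w\|^2$. ∎

### 3.3. Proof of Theorem 4

Let $\mathcal F_n$ be the set of pairs $(v_0,a_0)$ for which a cubic exists on $[0,1/n]$ with $\sup_t\|U\|_{Y_n}\le n$. It is closed in $X$ by the Arzelà–Ascoli theorem. It suffices to show that its interior is empty, so suppose that $(v_0,a_0)$ is an interior point.

We may assume $N(0)\ne0$. Indeed, $\mathcal N(v_0+\eta\cos x_1\,e_1,\,a_0+\eta\sin x_1\,e_1)$ is a polynomial in $\eta$ whose leading coefficient $P^\perp(\cos^2x_1\,e_1)$ is nonzero. After relabelling the coordinates, choose a real trigonometric polynomial $\chi$ and a sign such that
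$$b=\pm\int\chi^2\,N(0)\cdot e_1\,\rho_0>0.$$

*The perturbation.* Let $k$ be a large integer and $\lambda=k^{1/3}$. Put $\varepsilon=e^{-2\sigma k^{1/s}}$ in case (i) and $\varepsilon=k^{-m}$ in case (ii). The data
$$\tilde v_0=v_0+\frac{\varepsilon}{\lambda^2k}\nabla(\chi\sin kx_1),\qquad\tilde a_0=a_0\pm\frac{\varepsilon}{\lambda k}\nabla(\chi\cos kx_1)$$
converge to $(v_0,a_0)$ in $X$, so they belong to $\mathcal F_n$ for large $k$. Let $U$ and $\tilde U$ be corresponding cubics, and $u=\tilde v-v$. All constants below are independent of $k$.

At $t=0$, (2.8) gives, up to $o(\varepsilon)$ in $L^2$,
$$Z_1=\varepsilon\chi\cos kx_1\,e_1,\qquad Z_2=\mp\varepsilon\chi\sin kx_1\,e_1,\qquad Z_3=0,\qquad BZ_1=-4\varepsilon(N\cdot e_1)\chi\sin kx_1\,e_1.$$
Hence $Q(0)\ge\varepsilon^2(6b-C\gamma_0^2-o(1))$. Fix $\gamma_0$ so small that $Q(0)\ge b\varepsilon^2$ for large $k$.

*Control of the frequencies.* Choose $\beta\in(0,\frac13)$ such that
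$$\frac{s'}s-1<\beta<\frac13-\frac1s\quad\text{in case (i)},\qquad(1+\beta)(m'-1)>m\quad\text{in case (ii)}.$$
The hypotheses make this possible. Let $\kappa=k^\beta$. By the bound in $Y_n$, the frequencies of $u$ above $\kappa k$ contribute at most $\varepsilon$ to its $H^1$ norm when $k$ is large. Thus, on $[0,1/n]$,
$$\|u\|_{H^1}\le C\kappa k\|u\|+\varepsilon\le C\kappa\lambda\|Z\|+\varepsilon.$$
Together with Lemma 2 and Young's inequality, this gives
$$12|\langle K\cdot\nabla u,D_tu\rangle|+C_0\|F\|\|Z\|+\frac1{\kappa\lambda}\frac d{dt}\|\delta r\|^2\le C_1\kappa\|Z\|^2+\frac{\gamma_0}{\kappa}\|\delta r\|^2+C\varepsilon^2.$$

*Growth.* Take $\mu=C_1\kappa/c_0$, which is $o(\lambda)$, and set $\mathcal Q=Q-(\kappa\lambda)^{-1}\|\delta r\|^2$. The time $t_k=\gamma_0/(2\mu)$ tends to zero, and $2\gamma\ge\gamma_0$ on $[0,t_k]$. On this interval Lemma 6 yields
$$\dot{\mathcal Q}\ge2\gamma\lambda\mathcal Q-C\varepsilon^2.$$
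Since $\mathcal Q(0)\ge b\varepsilon^2$ and $\lambda\to\infty$, we obtain
$$\mathcal Q(t_k)\ge b\varepsilon^2e^{\gamma_0\lambda t_k/2}=b\varepsilon^2\exp\big(ck^{1/3-\beta}\big).$$
The right side tends to infinity in both cases. But $\mathcal Q\le12\langle N\cdot\nabla u,D_tu\rangle$ is bounded independently of $k$, a contradiction. ∎

## 4. The interpolation problem

### 4.1. Minimality

The energy of a cubic can be compared exactly with that of any other curve.

**Lemma 7.** *Let $\rho$ be a cubic on $[0,T]$, let $\tilde\rho$ be a smooth curve or a cubic, and let $u=\tilde v-v$. Then*
$$E_T(\tilde\rho)-E_T(\rho)=\Big[\int\big((\tilde\rho-\rho)\psi+\tilde\rho\,a\cdot u\big)\Big]_0^T+\mathcal R(\rho,\tilde\rho),$$
*where*
$$\mathcal R(\rho,\tilde\rho)=\int_0^T\!\!\int\Big(\tfrac12\tilde\rho\,|\tilde a-a|^2-\tilde\rho\,u\cdot(Da)u-2(\tilde\rho-\rho)N\cdot u\Big).$$

*Proof.* With $\tilde D_t=D_t+u\cdot\nabla$, we have
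$$\tilde D_tu=\tilde a-a-u\cdot\nabla v.\tag{4.1}$$
Combining this with (2.6) and $D_ta=j+N$ gives
$$\tilde D_t(\psi+a\cdot u)=\tfrac12|\tilde a|^2-\tfrac12|\tilde a-a|^2+u\cdot(Da)u+2N\cdot u.$$
Integrate against $\tilde\rho$, and use $E_T(\rho)=[\int\rho\psi]_0^T$ and $\int\rho N\cdot u=0$. ∎

The *Hermite data* of a curve on an interval are its densities and velocities at the two endpoints.

**Theorem 8 (Minimizers and saddles).** *Let $\rho$ be a smooth cubic.*

*(i) It is flat if and only if all its particle trajectories are cubic polynomials. In that case, on every sufficiently short interval, it is the unique minimizer of the energy among smooth curves with its Hermite data.*

*(ii) Let $I$ be any open interval on which $N\not\equiv0$. The second variation of the energy is negative definite on an infinite-dimensional space of smooth variations compactly supported in $I$.*

*Proof.* (i) If $N\equiv0$, then (2.5) gives $K=0$ and $D_t^3v=0$. The converse follows from
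$$\langle D_t^3v,a\rangle=4\langle N,a\cdot\nabla v\rangle=-4\|N\|^2.$$
On an interval of length $\tau$, (4.1) and Gronwall's lemma give $\iint\tilde\rho|u|^2\le C\tau^2\iint\tilde\rho|\tilde a-a|^2$, where $C$ depends only on the cubic $\rho$. If $N\equiv0$ and $\tau$ is small, then $\mathcal R\ge\frac14\iint\tilde\rho|\tilde a-a|^2$. This is positive unless $u=0$, that is, unless $\tilde\rho=\rho$.

(ii) Let $\xi$ be compactly supported in $I$. Put $\theta=-\operatorname{div}_\rho\xi$, $G=D_t\xi-\xi\cdot\nabla v$ and $u=PG$. By Lemma 7 and (2.3), the variation $\rho(1+\varepsilon\theta)$ changes the energy by $\varepsilon^2\mathcal I(\xi)+O(\varepsilon^3)$, where
$$\mathcal I(\xi)=\int\Big(\tfrac12\|\mathcal Lu\|^2-\langle u,(Da)u\rangle-2\langle\theta N,u\rangle\Big)dt.$$
By (2.2), $\mathcal Lu=P\big(\mathcal LG-2(P^\perp G)\cdot\nabla v\big)$. So the first two terms are controlled by $\|G\|$ and $\|D_tG\|$.

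Choose $t_0\in I$ and $x_0\in M$ with, say, $N(t_0,x_0)\cdot e_1\ne0$. Define $\Phi$ (modulo $2\pi$) and $V$ by
$$D_t\Phi=0,\qquad D_tV=V\cdot\nabla v,\qquad\Phi(t_0)=x_1,\qquad V(t_0)=\chi_0e_1,$$
where $\chi_0$ is a bump function at $x_0$. Let $\chi=V\cdot\nabla\Phi$, and let $\zeta(t)$ be a bump function at $t_0$. If the supports are small, $N\cdot\nabla\Phi$ has a fixed strict sign on the support of $\zeta\chi$. Take
$$\xi=\zeta\cos\Theta\;V,\qquad\Theta=k\Phi+\omega t,\qquad k\in\mathbb N,\quad\omega=\pm1.$$
Then $G=(\dot\zeta\cos\Theta-\omega\zeta\sin\Theta)V$ and $D_tG$ are bounded uniformly in $k$, while $\theta=k\zeta\chi\sin\Theta+O(1)$.

Split $V=V_1+V_2$ with $V_1=\chi\nabla\Phi/|\nabla\Phi|^2$. The field $e^{ik\Phi}V_1$ is a gradient up to $O(1/k)$. Also, $\operatorname{div}_\rho(e^{ik\Phi}V_2)=e^{ik\Phi}\operatorname{div}_\rho V_2$ tends to zero in $H^{-1}$. Hence $u=(\dot\zeta\cos\Theta-\omega\zeta\sin\Theta)V_1+o(1)$ in $L^2$, and
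$$\mathcal I(\xi)=k\omega\iint\zeta^2\chi^2\,\frac{N\cdot\nabla\Phi}{|\nabla\Phi|^2}\,\rho+o(k).$$
This is negative for one choice of $\omega$ and large $k$. Repeating the construction on infinitely many disjoint subintervals proves the claim. ∎

**Remark 2.** It was observed formally in [3, Section 4.2] that the intrinsic equation should differ from that of the Monge model, whose particles follow cubic polynomials. By Theorem 8, the cubics with such trajectories are exactly the flat ones, and no other cubic is a local minimizer, even in the $C^\infty$ topology. In particular, a smooth locally minimizing spline through finitely many densities is flat between the knots.

### 4.2. Hermite interpolation

One could still hope to define splines as critical points with prescribed Hermite data. This problem is ill posed as well, whatever loss of derivatives is allowed.

**Theorem 9 (Ill-posedness of interpolation).** *Let $\bar U$ be a smooth cubic on $[0,1]$ with $\bar N(1)\ne0$. There is no map $\mathcal S$, from a $C^\infty$ neighbourhood of its Hermite data to a bounded subset of $L^\infty([0,1];H^{m_0})$, with the following three properties.*

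*(a) Existence: $\mathcal S(q)$ is a cubic with Hermite data $q$.*

*(b) Local uniqueness: every smooth cubic close enough to $\bar U$ in $C^\infty$ is the image of its Hermite data.*

*(c) Stability: $\sup_t\|\mathcal S(q)-\mathcal S(q')\|_{H^{m_0-1}}\le C\|q-q'\|_{C^l}^\alpha$ for some $C$, some $l$ and some $\alpha\in(\frac13,1]$.*

*Proof.* Suppose that $\mathcal S$ exists, and fix $T_1<1$ close to $1$. Theorem 8 gives a smooth curve $\rho^*$, arbitrarily close to $\bar\rho$ in $C^\infty$ and equal to it outside a compact subset of $(T_1,1)$, with
$$E_1(\rho^*)<E_1(\bar\rho).\tag{4.2}$$

Cubics are preserved by linear changes of time. For $T\in[T_1,1]$, apply $\mathcal S$ to $(\rho_0^*,Tv_0^*,\rho_T^*,Tv_T^*)$ and rescale. This produces a cubic $U^T$ on $[0,T]$ with the Hermite data of $\rho^*$ on that interval. By (b), $U^{T_1}$ and $U^1$ are restrictions of $\bar U$.

Let $T'=T+\Delta\le1$. By (c) and the Lipschitz bound in time, $U^{T'}-U^T=O(\Delta^\alpha)$ in $H^{m_0-1}$ on $[0,T]$. The curves $\rho^{T'}$ and $\rho^*$ agree to first order at $T'$. Hence, at time $T$,
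$$\rho^{T'}-\rho^T=O(\Delta^2),\qquad v^{T'}-v^T=\Delta\,(a^*-a^T)+O(\Delta^{1+\alpha}).$$

Apply Lemma 7 on $[0,T]$ to the pair $(\rho,\tilde\rho)=(\rho^T,\rho^{T'})$, then to the reversed pair, and subtract. The quadratic terms cancel:
$$\mathcal R(\rho,\tilde\rho)-\mathcal R(\tilde\rho,\rho)=\iint\Big(\tfrac12\delta\rho\,|\delta a|^2-u\cdot(\tilde\rho Da-\rho D\tilde a)u+2\delta\rho\,\delta N\cdot u\Big)=O(\Delta^{3\alpha}).$$
As $3\alpha>1$, we find
$$E_T(\rho^{T'})-E_T(\rho^T)=\Delta\langle a^T,a^*-a^T\rangle+o(\Delta),$$
uniformly in $T$, where the scalar product is taken at time $T$ with weight $\rho_T^*$. The energy of $\rho^{T'}$ on $[T,T']$ is $\frac\Delta2\|a^T\|^2+o(\Delta)$. Therefore
$$E_{T'}(\rho^{T'})-E_T(\rho^T)=\tfrac\Delta2\big(\|a^*\|^2-\|a^*-a^T\|^2\big)+o(\Delta)\le\tfrac\Delta2\|a^*\|^2+o(\Delta).$$
Sum over a partition of $[T_1,1]$ and let its mesh tend to zero. This gives $E_1(\bar\rho)\le E_1(\rho^*)$, contradicting (4.2). ∎

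For $G^3$ data, the obstruction does not appear at any finite order in the time step, and cubics keep their classical fourth-order accuracy.

**Proposition 10.** *Let $\bar\rho$ be a smooth curve with $\partial_t^l\bar\rho|_{t=0}\in G^3$ for all $l\ge0$, and let $n\in\mathbb N$. For small $h$ there is a smooth cubic $\rho$ on $[0,h]$, with the density and velocity of $\bar\rho$ at time $0$, such that in every $C^k(M)$ norm*
$$(\rho-\bar\rho)(h)=O(h^n),\qquad\partial_t(\rho-\bar\rho)(h)=O(h^n),\qquad\rho-\bar\rho=O(h^4)\ \text{ on }[0,h].$$

*Proof.* The class $G^3$ is stable under derivatives, products and composition with analytic functions. By Lemma 11, it is also stable under the projection $P$ at $\rho_0$.

For $a_0,j_0\in G^3$, let $\sum_{l\ge2}c_lt^l$ be the Taylor series of $\rho-\bar\rho$ at $t=0$. By the continuity equation, $2c_2+\operatorname{div}(\rho_0a_0)$ is independent of $(a_0,j_0)$, and $6c_3+\operatorname{div}(\rho_0j_0)$ is an affine function of $a_0$. So $(a_0,j_0)\mapsto(c_2,c_3)$ is an affine bijection onto the pairs of $G^3$ functions with zero mean. Differentiating (2.4) with the help of (2.7) shows that each $c_l$ is a polynomial map of $(c_2,c_3)$, with values in the $G^3$ functions with zero mean.

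The conditions $\sum c_lh^l=\sum lc_lh^l=0$ are equivalent to
$$c_2=\sum_{l\ge4}(l-3)c_lh^{l-2},\qquad c_3=-\sum_{l\ge4}(l-2)c_lh^{l-3}.$$
They determine $c_2=O(h^2)$ and $c_3=O(h)$ recursively as formal power series in $h$. Truncate these series at order $n$. The corresponding data stay bounded in some $G^3_\sigma$, so Theorem 3 gives cubics on a fixed interval, bounded in $C^\infty$. Taylor's formula concludes the proof. ∎

## 5. Perspectives

We have shown that shooting with cubics on the Wasserstein space is well posed exactly up to the Gevrey class $G^3$, and that only flat cubics can minimize the acceleration. Several questions remain open.

- We have worked on the flat torus. We expect the same threshold on a closed analytic manifold, whose curvature should add only lower-order terms.
- In $C^\infty$, non-existence is proved for the explicit data of Theorem 5. We have not proved that it is generic there.
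- Theorem 9 does not say which of its three properties fails. Freezing coefficients suggests resonances at frequencies with $h^3|N\cdot k|\gtrsim1$, and hence a small divisor problem for exact interpolation with time step $h$. The same heuristic scale indicates where a discretization of the intrinsic energy should begin to detect the instability.

## Appendix A. Proof of Theorem 3

Let $\nu=1/s\in[\frac13,1]$ and $m=m_0$. For $0\le\tau\le\sigma$, put
$$A_l(k)=\langle k\rangle^le^{\tau\langle k\rangle^\nu},\qquad|f|_l^2=\sum_kA_l(k)^2|\hat f_k|^2,$$
and let $(\cdot,\cdot)_l$ be the scalar product. All constants are uniform in $\tau$. Since $\langle k\rangle^\nu$ is subadditive, Young's inequality gives
$$|fg|_l\le C\big(|f|_l|g|_d+|f|_d|g|_l\big),\qquad l\ge0.\tag{A.1}$$
The main point is that $\mathcal N$ loses no derivative.

**Lemma 11.** *If $|r|_m\le R$, then $|PG|_m\le C_R|G|_m$. Moreover, for $m\le l\le m+1$ and every gradient $g$,*
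$$|\mathcal N(F,g)|_l\le C_R\big(|F|_l|g|_m+|F|_m|g|_l+|r|_l|F|_m|g|_m\big).$$

*Proof.* The field $H=P^\perp G$ satisfies
$$\operatorname{curl}H=\operatorname{curl}G,\qquad\operatorname{div}H=-H\cdot\nabla r,\qquad\|H\|_{L^2}\le C_R\|G\|_{L^2}.$$
By (A.1),
$$|H|_l\le C_R\big(\|G\|_{L^2}+|\operatorname{curl}G|_{l-1}+|H|_{l-1}+|r|_l|H|_d\big).$$
We absorb $|H|_{l-1}$ using $|H|_{l-1}\le\eta|H|_l+C_\eta\|H\|_{L^2}$. For $l=m$ the last term is absorbed too, and the resulting bound controls $|H|_d$ when $l>m$. To justify the absorption, take $r$ and $G$ smooth, replace $\langle k\rangle^\nu$ by the subadditive weight $\min(\langle k\rangle^\nu,n)$, and pass to the limit.

Finally, if $G=F\cdot\nabla g$ and $g$ is a gradient, the second derivatives of $g$ cancel in $\operatorname{curl}G$. What remains is bilinear in $DF$ and $Dg$, and (A.1) applies. ∎

*The transport term.* If $|p|\le|q|/2$, the mean value theorem gives
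$$|q|\,|A_l(p+q)-A_l(q)|\le CA_1(p)\,\langle p+q\rangle^{\nu/2}A_{l+\nu/2}(q).$$
Otherwise the left side is at most $CA_l(p)A_1(q)$. Commute the multiplier $A_l$ with $v\cdot\nabla$, integrate the main term by parts, and apply Young's inequality. We get
$$|(v\cdot\nabla f,f)_l|\le C|v|_l\,|f|_{l+\nu/2}^2,\qquad m\le l\le m+1.\tag{A.2}$$

*Existence.* Write (2.4) as $\partial_tU+v\cdot\nabla U=\mathcal G(U)$, and set
$$[U]_l^2=|r|_l^2+|v|_{l+2/3}^2+|a|_{l+1/3}^2+|j|_l^2.$$
Suppose $[U]_m\le R'$. Lemma 11 gives $|N|_l\le C[U]_l$ for $m\le l\le m+1$, and $|K|_m\le C[U]_m$. Therefore
$$[\mathcal G(U)]_{m-\nu/2}\le C\big(|v|_{m+1-\nu/2}+|a|_{m+2/3-\nu/2}+|j+N|_{m+1/3-\nu/2}+|K|_m\big)\le C[U]_{m+\nu/2}.\tag{A.3}$$
The last step is where $\nu\ge\frac13$ is used.

The last three components of $\mathcal G(U)-v\cdot\nabla U$ are the gradients
$$a-\tfrac12\nabla|v|^2,\qquad j-P(v\cdot\nabla a),\qquad P(3N\cdot\nabla v-v\cdot\nabla j).$$
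So the Fourier–Galerkin approximations of (2.4) keep $v,a,j$ gradients. Let $\tau=\sigma/2-Lt$, and choose $R'$ larger than the initial value of $[U]_m$. By (A.2) and (A.3), the approximations satisfy
$$\tfrac12\tfrac d{dt}[U]_m^2\le(C_{R'}-L)\,[U]_{m+\nu/2}^2$$
as long as $[U]_m\le R'$. With $L=C_{R'}$, this bound persists up to $T=\sigma/(4L)$. The Arzelà–Ascoli theorem yields a solution bounded in $G^s_{\sigma/4}$. Its time derivatives of all orders are bounded by differentiating the equation.

*Uniqueness and continuity.* Consider two cubics bounded in some $G^3_{\sigma'}$. Splitting frequencies at $\lambda^3$ gives $\|u\|_{H^1}\le C\lambda^3\|u\|+Ce^{-c\lambda}$ for every $\lambda\ge1$. With $Z$ as in Section 3.2, Lemma 2 shows that $y=\|(\delta r,Z)\|$ satisfies $\dot y\le C\lambda y+Ce^{-c\lambda}$. Hence
$$\|\delta U(t)\|\le Ce^{C\lambda t}\big(\lambda^2\|\delta U(0)\|+e^{-c\lambda}\big).$$
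For $t\le c/(2C)$, optimizing in $\lambda$ gives $\|\delta U(t)\|\le C\|\delta U(0)\|^{1/3}$. Finitely many iterations prove uniqueness and Hölder continuity in $L^2$. Interpolation with the bound in $G^s_{\sigma/4}$ gives Hölder continuity in $G^s_{\sigma/8}$. ∎

## Appendix B. Proof of Theorem 5

If $\varphi\in G^3$, Theorem 3 applies. Conversely, let $U$ be a cubic with the given data. Then $N(0)=P^\perp(\cos^2x_1\,e_1)=\frac12e_1$. We shorten the time interval whenever needed.

**Step 1: the solution depends only on $x_1$.** Assume $d\ge2$. In this step $\delta$ denotes the collection of derivatives $(\partial_2,\dots,\partial_d)$, and $u=\delta v$. Comparing $U$ with its translates shows that (2.7) and (2.8) remain valid, without tildes and with $\delta r$ in place of $e^{\delta r}-1$.

Let $\xi$ solve $D_t\xi-\xi\cdot\nabla v=u$ with $\xi(0)=0$. Since $D_t\delta r=-\operatorname{div}_\rho u$, (2.2) gives $\delta r=-\operatorname{div}_\rho\xi$. Put
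$$\mathcal E=\|(\xi,u,\delta a,\delta j,\delta N)\|.$$
This quantity is bounded and controls $\|\delta U\|_{H^{-1}}$. Interpolation with the bound in $H^{m_0-1}$ gives $\|\delta U\|_{H^1}\le C\mathcal E^{3/4}$.

Let $\bar U$ be the average of $U$ over $x_2,\dots,x_d$. The fields $\bar N$ and $\bar K$ built from $\bar U$ are both multiples of $e^{-\bar r}e_1$, and $\bar N$ stays away from zero for small $t$. So $\bar K=\beta(t)\bar N$ with $\beta$ bounded. By Poincaré's inequality and (2.7), $\|K-\beta N\|\le C\mathcal E^{3/4}$. Interpolating with the bound in $H^{m_0}$, and using $m_0/3>d/2$, we get $\|K-\beta N\|_\infty\le C\mathcal E^{1/2}$. Consequently,
$$\|K-\beta N\|_\infty\,\|\delta U\|_{H^1}\le C\mathcal E.\tag{B.1}$$

Formula (2.7) for $N$ gives $\|P(\delta r\,N)\|\le C\mathcal E$. By (B.1), the same bound holds for $P(\delta r\,K)$. Formula (2.7) for $K$ then gives $\|\delta K\|\le C\mathcal E$.

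Let $Y=(\xi,\delta j-3\delta N)$, and recall from (2.4) and (2.5) that $D_t(j-3N)=-2K$. With (2.8) and the notation of Section 3.2, we obtain, uniformly in $\lambda\ge1$,
$$\|F\|+\|D_tY\|\le C\mathcal E\le C'(\|Y\|+\|Z\|).$$
By (B.1) again,
$$12\langle K\cdot\nabla u,D_tu\rangle=\beta(Q+\Gamma)+O(\mathcal E^2).$$

Apply Lemma 6 with $\gamma_0=1$, summed over the components of $\delta$. The function $\mathcal Q=Q-\|Y\|^2$ satisfies
$$\dot{\mathcal Q}\ge(2\gamma\lambda+\beta)\mathcal Q+(c_0\mu-C)\|Z\|^2+(\lambda-C)\|Y\|^2.$$
Fix $\mu=C/c_0$. Since $\mathcal Q(0)=0$, we have $Q\ge\mathcal Q\ge0$ for all large $\lambda$, on an interval independent of $\lambda$. On the other hand, $\lambda^{-4}Q\to-8\gamma^4\|u\|^2$ as $\lambda\to\infty$. Hence $u=0$, and $U$ depends only on $(t,x_1)$.

**Step 2: the one-dimensional problem.** Now $N=c(t)\rho^{-1}e_1$, where $c$ is Lipschitz and $c\ge\frac14$ on a short interval $[0,T]$. Let $X(t,y)$ be the flow of $v$ in the variable $x_1$. Since $\rho(t,X)X_y=1$, we have $N\circ X=cX_y\,e_1$. By (2.5), $D_t^3v=2D_tN+2N\cdot\nabla v$, that is,
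$$\partial_t^4X=4c\,\partial_tX_y+2\dot c\,X_y.$$

Let $X_k(t)$ be the $k$-th Fourier coefficient of $X-y$, with $k\ge2$ and $\lambda=k^{1/3}$. The vector $W=(\lambda^{-l}\partial_t^lX_k)_{0\le l\le3}$ is bounded uniformly in $k$ and $t$. It satisfies
$$\dot W=\lambda A(t)W+O(|W|),\qquad W(0)=(0,0,0,i\hat\varphi_k),$$
where $A(t)$ is the companion matrix of $\pi(z)=z^4-4ic(t)z$.

The roots of $\pi$ are simple, and only $z_+=(4c)^{1/3}e^{i\pi/6}$ has positive real part. Expand $W$ in the eigenvectors $(1,z,z^2,z^3)$, which are Lipschitz in $t$. Denote by $w_+$ the coordinate for $z_+$, and by $w'$ the three others. The coordinates of $(0,0,0,1)$ are the nonzero numbers $1/\pi'(z)$. So for a small $\eta>0$, independent of $k$, the quantity
$$J=|w_+|^2-\eta|w'|^2$$
satisfies $J(0)\ge\eta|\hat\varphi_k|^2$. As long as $J\ge0$, we have for large $k$
$$\dot J\ge2c_1\lambda|w_+|^2-C(1+\eta^{-1})|w_+|^2\ge c_1\lambda J,$$
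with $c_1>0$ independent of $k$. Thus $\eta|\hat\varphi_k|^2e^{c_1Tk^{1/3}}\le J(T)\le C$. Since $\varphi$ is real, the same bound holds for negative frequencies, and $\varphi\in G^3$. ∎
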